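# Random Walks for Functions: When Does the Old Algorithm Need Modifying?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk Metropolis slows down under mesh refinement when it is applied, with its usual proposal covariances, to a measure having density with respect to a Gaussian random field. The accepted remedy is to modify the algorithm. We show that, for Lipschitz observables on a Hilbert space, it is enough to take the proposal covariance proportional to the *square* of the prior covariance. The resulting chain is defined on function space and has no spectral gap. Nevertheless its stationary mean square error after $n$ steps is $O(1/n)$, uniformly in the mesh. We prove this for nonnegative subquadratic potentials with controlled local Lipschitz constants, and for Lipschitz perturbations of convex potentials with bounded Hessian.

For the second class and an arbitrary norm, we determine the least worst-case error of any symmetric random walk, up to mesh-independent constants. It is the squared 2-summing norm of the Cameron–Martin embedding. For Gaussian targets of growing effective dimension we find the exact leading constant, and show that attaining it forces the acceptance rate to tend to 0.234. For a Brownian bridge with $d$ modes, the best random walk has bounded worst-case asymptotic variance in the $L^2$ norm, but in the supremum norm this variance grows like $0.306\log^2 d$.

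*Key words and phrases:* MCMC, random walk Metropolis, Gaussian random field, asymptotic variance, 2-summing operator.

## 1. Introduction

Bayesian inference for a function often leads to a target measure of the form

$$\frac{d\mu}{d\mu_0}(u)\propto\exp(-\Phi(u)),\qquad \mu_0=\mathcal N(0,\mathcal C). \tag{1.1}$$

Cotter, Roberts, Stuart and White [7] show that random walk Metropolis for (1.1) is not defined on function space if its proposal covariance is a multiple of $I$ or of $\mathcal C$. They replace it by autoregressive proposals which preserve $\mu_0$, the Crank–Nicolson (CN) and preconditioned Crank–Nicolson (pCN) methods. Later theory supports the replacement. In dimension $d$ the standard random walk needs order $d$ steps [1, 17], whereas pCN has a spectral gap independent of $d$ under suitable conditions on $\Phi$ [11, 13].

One detail in [7, Section 4.2] suggests a further question. The CN proposal has covariance proportional to $(2\mathcal C+\delta I)^{-2}\mathcal C^2$, which behaves like $\mathcal C^2$ on high modes. This is treated there as a defect, because it does not match the covariance of the target, and yet CN is reported to cope well with mesh refinement. Suppose that we keep the covariance $\mathcal C^2$ and discard the autoregression. Is the ordinary random walk then robust? More generally, for which priors does a robust random walk exist?

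We answer both questions, under the conditions on $\Phi$ in Assumptions 5.1, when robustness refers to the Monte Carlo error of Lipschitz observables.

### 1.1 Illustration of the Key Idea

Consider the following method, in which the $\xi^{(k)}$ are independent white noises.

- Propose $v^{(k)}=u^{(k)}+\sqrt\delta\,\mathcal C\xi^{(k)}$.
- Move to $v^{(k)}$ with probability $a(u^{(k)},v^{(k)})$, and otherwise stay at $u^{(k)}$.

The usual Metropolis ratio gives

$$a(u,v)=\min\Big\{1,\exp\Big(\Phi(u)-\Phi(v)-\sqrt\delta\langle\xi,u\rangle-\tfrac\delta2\langle\xi,\mathcal C\xi\rangle\Big)\Big\}.$$

Every term is almost surely finite in infinite dimensions, because $\mathcal C$ is trace class.

The following heuristic explains the choice of $\mathcal C^2$. Let mode $i$ have prior variance $\lambda_i^2$ and proposal variance $p_i\lambda_i^2$. A reasonable acceptance rate requires $\sum_i p_i\lesssim1$. Mode $i$ then decorrelates in about $1/p_i$ steps, so its time average has asymptotic variance about $\lambda_i^2/p_i$.

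The standard choice $p_i=1/d$ makes the largest of these equal to $d\lambda_1^2$. The choice $p_i=\lambda_i^2/\operatorname{tr}\mathcal C$ makes all of them equal to $\operatorname{tr}\mathcal C$. High modes now move very slowly, but they are small enough for this to be harmless. Our task is to prove that the same balance holds for nonlinear observables and non-Gaussian targets.

### 1.2 Overview of the Paper

We have three aims:

- to bound the error of the $\mathcal C^2$ walk independently of the mesh (Theorems 5.2 and 5.3);
- to find the best possible random walk for a general norm (Theorem 5.4 and Corollary 5.5);
- to find the exact constant for Gaussian targets of large effective dimension (Theorem 5.6).

Section 2 gives the setting, and Section 3 introduces the quantity which governs the answer. Section 4 defines the algorithms and their error. The results are stated and compared with earlier work in Section 5, and proved in Section 6. Section 7 concludes.

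We write $|\cdot|$ for the standard Euclidean norm, $|h|_{\mathcal C}=|\mathcal C^{-1/2}h|$, and $\|\cdot\|_q$ for $L^q$ norms. The standard normal density is $\varphi$, and $\Psi(x)=\int_x^\infty\varphi$.

## 2. Common Structure

Unless stated otherwise, the state space is $X=\mathbb R^d$, regarded as a discretization of a function space and carrying the norm $\|\cdot\|$ of that space. The covariance $\mathcal C$ is nonsingular. In the *Hilbert case* the norm comes from an inner product, and we use orthonormal coordinates. In particular, $\mathcal C$ and $\mathcal C^2$ are formed with respect to that inner product.

Three families of examples from [7] guide our assumptions.

*Density estimation.* Given observations $y_1,\dots,y_J$ in a bounded interval,
$$\Phi(u)=-\sum_j u(y_j)+J\log\int e^{u}.$$
This potential is convex. It is Lipschitz in the supremum norm, and hence on $H^1$.

*Inverse problems.* With forward map $\mathcal G$ and Gaussian noise, $\Phi$ is a multiple of $|y-\mathcal G(u)|^2$. If the noise precision has a Gamma prior and is integrated out, then $\Phi=c\log(1+c'|y-\mathcal G(u)|^2)$.

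*Diffusion bridges.* For a scalar diffusion with drift $m$ and unit noise, pinned at zero, $\mu_0$ is Brownian bridge and $\Phi(u)=\frac12\int_0^1(m^2+m')(u(t))\,dt$.

## 3. The Size of the Reference Measure

### 3.1 Two Parameters

Call a symmetric matrix $A$ *admissible* if $\|u\|^2\le\langle u,Au\rangle$ for all $u$. Define

$$s=\max_{h\ne0}\frac{\|h\|}{|h|_{\mathcal C}},\qquad \Lambda=\Lambda(\mathcal C)=\min\{\operatorname{tr}(A\mathcal C):A\text{ admissible}\}. \tag{3.1}$$

Thus $\Lambda$ is the least prior second moment of a Hilbert norm which dominates $\|\cdot\|$. It is monotone and homogeneous in $\mathcal C$, and $s^2\le\Lambda$. We call $\Lambda/s^2$ the *effective dimension*. In the Hilbert case $A=I$ is optimal, so $\Lambda=\operatorname{tr}\mathcal C$, and $s^2$ is the largest eigenvalue of $\mathcal C$.

Pietsch's domination theorem [8, Theorem 2.12] identifies $\Lambda$ with the squared 2-summing norm of the identity map from $(X,|\cdot|_{\mathcal C})$ to $(X,\|\cdot\|)$:

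$$\Lambda=\sup\Big\{\sum_j\|x_j\|^2:\ \sum_jx_jx_j^{\mathsf T}\preceq\mathcal C\Big\}. \tag{3.2}$$

### 3.2 Brownian Bridge

Let $u=\sum_{i\le d}\lambda_iz_i\phi_i$, with $\lambda_i=1/(\pi i)$, $\phi_i(t)=\sqrt2\sin\pi it$ and independent standard normal $z_i$. In the $L^2$ norm, $\Lambda\le1/6$. In the supremum norm, $s^2\le1/4$ and

$$L_d^2\le\pi^2\Lambda\le L_d(L_d+1),\qquad L_d=\sum_{i\le d}1/i. \tag{3.3}$$

To verify this, put $\ell_t=(\lambda_i\phi_i(t))_{i\le d}$. In the coordinates $z$, a matrix $P\succ0$ is admissible exactly when $\langle\ell_t,P^{-1}\ell_t\rangle\le1$ for all $t$. Integrating over $t$ and using $(P^{-1})_{ii}\ge1/P_{ii}$ gives $\sum\lambda_i^2/P_{ii}\le1$. Hence $\operatorname{tr}P\ge(\sum\lambda_i)^2$, by Cauchy–Schwarz.

Conversely, Young's inequality $\sum_{i\le d}i^{-1}\cos ix\ge-1$ shows that $P=\pi^{-1}(L_d+1)\operatorname{diag}(\lambda_i)$ is admissible. This logarithm is familiar from the theory of the summation operator [15].

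## 4. Random Walks for Functions

### 4.1 Set-Up

A *random walk* is specified by any symmetric probability measure $\nu$ on $X$. From $u$ it proposes $u+h$ with $h\sim\nu$, and accepts with the Metropolis probability $a(u,u+h)$. The class includes arbitrary Gaussian covariances, random step sizes, heavy tails and increments in one randomly chosen coordinate. In infinite dimensions the acceptance probability is defined as in [20].

The chain is $\mu$-reversible, with Dirichlet form

$$\mathcal E(g)=\frac12\iint\big(g(u+h)-g(u)\big)^2a(u,u+h)\,\nu(dh)\,\mu(du).$$

### 4.2 Monte Carlo Error

For $f\in L^2(\mu)$, let $\tau(f)\in[0,\infty]$ be the least constant such that

$$2\operatorname{Cov}_\mu(f,g)^2\le\tau(f)\,\mathcal E(g)\quad\text{for all }g\in L^2(\mu). \tag{4.1}$$

By continuity it is enough to check a dense set of $g$.

If $\sigma_f$ is the spectral measure of $f-\mu(f)$ for the transition operator, then $\tau(f)=\int2(1-x)^{-1}\sigma_f(dx)$. Let $\hat f_n=n^{-1}\sum_{k<n}f(u^{(k)})$. Since $n^{-1}\sum_{j,k<n}x^{|j-k|}\le2/(1-x)$ on $[-1,1)$, the stationary chain satisfies

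$$\mathbb E\big(\hat f_n-\mu(f)\big)^2\le\frac{\tau(f)}n\quad\text{for all }n,\qquad \lim_{n\to\infty}n\operatorname{Var}\hat f_n=\tau(f)-\operatorname{Var}_\mu f. \tag{4.2}$$

We study the worst case and its optimum,

$$V(\nu)=\sup\{\tau(f):f\text{ is 1-Lipschitz for }\|\cdot\|\},\qquad V^*=\inf_\nu V(\nu).$$

These quantities also control a chain started from a prior draw. For 1-Lipschitz $f$ and any $L,\varepsilon>0$, Chebyshev's inequality and (4.2) give

$$\mathbb P_{\mu_0}\big(|\hat f_n-\mu(f)|>\varepsilon\big)\le\mu_0\Big(\frac{d\mu_0}{d\mu}>L\Big)+\frac{L\,V(\nu)}{n\varepsilon^2}. \tag{4.3}$$

## 5. Theoretical Analysis

We use two alternative conditions on the potential.

**Assumptions 5.1.**

**(A)** The norm is Hilbertian, and there are $K>0$ and $p\in(0,2)$ such that, for all $r>0$ and $\|u\|,\|v\|\le r$,
$$0\le\Phi(u)\le K(1+\|u\|^p),\qquad|\Phi(u)-\Phi(v)|\le e^{K(1+r^p)}\|u-v\|.$$

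**(B)** The norm is arbitrary and $\Phi=\Phi_1+\Phi_2$. Here $\Phi_1$ is $b$-Lipschitz, and $\Phi_2$ is $C^2$ with $|D^2\Phi_2(u)(h,k)|\le M\|h\|\|k\|$. For some $R\ge1$, the probability measure $\mu$ satisfies the Poincaré inequality
$$\operatorname{Var}_\mu g\le R\int|\mathcal C^{1/2}\nabla g|^2\,d\mu.$$
In this case we put $\kappa=1+Ms^2+b^2s^2$.

Condition (A) is [7, Assumptions 6.1], restricted to $p<2$ and with a growth bound on the local Lipschitz constant.

In (B), the Poincaré inequality holds with $R=1$ if $\Phi$ is convex [2]. It holds with $R=\exp(b^2s^2+4bs)$ if only $\Phi_2$ is convex. This follows from [4, Theorem 1.4]: a density $e^{-U-H}$, with $U$ 1-strongly convex and $H$ $\beta$-Lipschitz, is the image of the standard Gaussian under an $\exp(\beta^2/2+2\beta)$-Lipschitz map.

Consequently (B) covers density estimation, inverse problems with bounded linear $\mathcal G$, and bridges with $m,m',m''$ bounded. Condition (A) covers nonlinear inverse problems with the precision integrated out, provided the local Lipschitz constant of $\mathcal G$ grows at most exponentially. We make no claim for general potentials with $p\ge2$.

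### 5.1 Why the Square?

**Theorem 5.2.** *In the Hilbert case, assume (A) or (B). Let $\nu=\mathcal N(0,\mathcal K)$, where $\mathcal K\succeq\delta\mathcal C^2$ for some $\delta>0$ and $\operatorname{tr}(\mathcal C^{-1}\mathcal K)\le T$. Then $V(\nu)$ is bounded by a constant which depends only on $\delta$, $T$ and the constants in the assumption. In particular, for $\mathcal K=\delta\mathcal C^2$ the bound depends on the prior only through an upper bound for $\operatorname{tr}\mathcal C$.*

On function space, the two conditions on $\mathcal K$ are also necessary when $\mathcal K$ is diagonal in the Karhunen–Loève basis.

**Theorem 5.3.** *Let $X$ be an infinite-dimensional separable Hilbert space, and let $\mathcal C$ be injective and trace class, with eigenpairs $(\phi_i,\lambda_i^2)$. Suppose that $\Phi$ satisfies (A), or that $\Phi$ is the sum of a Lipschitz function and a convex $C^2$ function with bounded Hessian. Let $\nu=\mathcal N(0,\mathcal K)$, with $\mathcal K$ trace class and $\mathcal K\phi_i=k_i\phi_i$. Then $V(\nu)<\infty$ if and only if*

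$$\sum_i\frac{k_i}{\lambda_i^2}<\infty\quad\text{and}\quad\inf_i\frac{k_i}{\lambda_i^4}>0. \tag{5.1}$$

*When (5.1) holds, the stationary chain is ergodic and every Lipschitz observable obeys a central limit theorem, although the spectral gap is zero.*

For example, if $\lambda_i^2\asymp i^{-\gamma}$, the covariance $\mathcal C^\alpha$ with $\alpha\ge1$ works exactly when $1+1/\gamma<\alpha\le2$. The square is the only such power which works for every trace-class prior.

For the Karhunen–Loève truncations of the problem in Theorem 5.3, we have $d\mu_0/d\mu\le\exp(c(1+\|u\|^2))$ with $c$ independent of $d$. The bound (4.3) for a start from the prior is therefore also uniform in the mesh.

### 5.2 The Best Random Walk

**Theorem 5.4.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$.*

1. *If $\mu$ is any probability measure with a Lebesgue density and finite covariance $\Sigma$, then every random walk has $V(\nu)\ge\Lambda(\Sigma)$.*
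2. *Under (B),*
$$\frac{\Lambda(\mathcal C)}{2\kappa}\le V^*\le2200\,R^2\kappa^3\,\Lambda(\mathcal C).$$
*The upper bound holds for Gaussian increments with covariance $\mathcal CA\mathcal C/(\kappa\Lambda)$, where $A$ is a minimizer in (3.1).*

In the Hilbert case this covariance is $\mathcal C^2/(\kappa\operatorname{tr}\mathcal C)$. Under (B), the method of Section 1.1 is therefore optimal among all random walks, up to a mesh-independent factor. For other norms the answer depends on the geometry of the space.

**Corollary 5.5.** *Let $B$ be a separable Banach space.*

1. *Let $H$ be the Cameron–Martin space of a centred Gaussian measure on $B$, and let $\Phi$ be Lipschitz on $B$. Discretize on increasing finite-dimensional subspaces $H_d$ whose union is dense in $H$, each carrying its standard Gaussian measure. Then $\sup_dV_d^*<\infty$ if and only if the inclusion $H\to B$ is 2-summing.*
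2. *The ratio $V^*/\mathbb E\|u\|^2$ is bounded over all centred Gaussian targets on finite-dimensional subspaces of $B$ if and only if $B$ has cotype 2.*

Here cotype 2 means that $\sum\|x_j\|^2\le c\,\mathbb E\|\sum\xi_jx_j\|^2$ for all finite families $(x_j)$, with independent standard normal $\xi_j$. It holds for $L^q[0,1]$ when $1\le q\le2$. It fails when $q>2$, and for $C[0,1]$. Its connection with Hilbertian supports of Gaussian measures is classical [6].

### 5.3 The Exact Constant

The function $r\mapsto2r^2\Psi(r/2)$ has a unique maximizer $r_*\approx2.38$ on $(0,\infty)$, because $x\varphi(x)/\Psi(x)$ is increasing. It is characterized by

$$\tfrac{r_*}2\,\varphi(r_*/2)=2\Psi(r_*/2). \tag{5.2}$$

Put $a_*=2\Psi(r_*/2)\approx0.234$ and $c_*=r_*^2a_*$, so that $4/c_*\approx3.017$.

**Theorem 5.6.** *Consider a sequence of norms and Gaussian targets ($\Phi=0$) for which $\Lambda/s^2\to\infty$. Then*
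$$V^*/\Lambda\to4/c_*,$$
*and this limit is attained with Gaussian increments. Any sequence of random walks which attains it has $|h|_{\mathcal C}\to r_*$ in probability, and its mean acceptance probability tends to $a_*$.*

For Brownian bridge in the supremum norm, (3.3) now gives

$$V^*\sim\frac4{\pi^2c_*}\log^2d\approx0.306\log^2d.$$

By Theorem 5.4, the order $\log^2d$ persists for every fixed Lipschitz potential. In contrast, pCN with fixed step $\beta$ has $\tau(f)\le2s^2/(1-\sqrt{1-\beta^2})$ on this prior, for all 1-Lipschitz $f$. Here the modification achieves something that no random walk can, although the gain over the best random walk is only of order $\log^2d$.

### 5.4 Relation to Earlier Theory

Scaling limits for the standard random walk [3, 17, 18] give a cost growing with $d$, and are the origin of the value 0.234. The shrinking spectral gap is established in [11]. For smooth strongly log-concave targets and isotropic increments, [1] bounds asymptotic variances by a multiple of $d$, and proves a matching lower bound for linear observables.

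Upper bounds obtained through a spectral gap cannot yield Theorem 5.2, since the gap of our chain tends to zero. We know of no earlier mesh-independent variance bound for an unmodified random walk on (1.1). Theorem 5.6 differs from the classical 0.234 results in concerning the actual asymptotic variance, for the worst nonlinear Lipschitz observable, over all increment laws.

Several ingredients have precedents.

- Tuning scan weights to an observable is studied for Gibbs samplers in [16].
- Bounds on squared jump distance related to the one in Section 6.4 appear in [10, 19].
- Smoothing along proposals whose linearized energy increment is negative is used in [9] to transfer Poincaré inequalities to Metropolis chains. Lemma 6.1 is an anisotropic version of that device.
- Lemma 6.2 uses the Helffer–Sjöstrand method [12], and is in the spirit of the asymmetric covariance inequalities of [5].

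## 6. Proofs

The chain and the quantities $s,\Lambda,V$ are unaffected by a linear change of coordinates. In finite dimensions we therefore use $z=\mathcal C^{-1/2}u$, and keep the symbol $\|\cdot\|$ for the transported norm. Then $\mu_0=\mathcal N(0,I)$, $\|z\|\le s|z|$, and $\mu\propto e^{-U}$ with $U=\frac12|z|^2+\Phi$. Also, $\Lambda$ is the least trace of an admissible matrix $P$.

If $P$ is admissible and $f$ is 1-Lipschitz, then almost everywhere

$$|P^{-1/2}\nabla f|\le1,\qquad|\nabla f|\le s. \tag{6.1}$$

Gaussian increments have covariance $N=\mathcal C^{-1/2}\mathcal K\mathcal C^{-1/2}$. In Theorem 5.2 we take $P=\mathcal C$. Its hypotheses become $N\succeq\delta P$ and $\operatorname{tr}N\le T$, and they imply $s^2\le\operatorname{tr}P\le T/\delta$.

We shall use the Gaussian covariance identity

$$\operatorname{Cov}_{\mu_0}(F,g)=\int\langle\mathcal J\nabla F,\nabla g\rangle\,d\mu_0,\qquad\mathcal J=\int_0^\infty e^{-x}T_x\,dx, \tag{6.2}$$

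for $F,g\in H^1(\mu_0)$, where $T_x$ is the Ornstein–Uhlenbeck semigroup. The operator $\mathcal J$ is Markov and preserves $\mu_0$. It multiplies Hermite polynomials of degree $k$ by $1/(k+1)$, from which (6.2) follows.

### 6.1 Smoothing Along Accepted Moves

Suppose that $G$ is a $C^1$ vector field with $\|DG\|_{\rm op}\le\kappa$ and

$$U(z+h)-U(z)\le\langle G(z),h\rangle+\tfrac\kappa2|h|^2+\tfrac12. \tag{6.3}$$

Under (B) this holds with $G(z)=z+\nabla\Phi_2(z)$, because $bs|h|\le\frac12b^2s^2|h|^2+\frac12$. For the prior it holds with $G(z)=z$ and $\kappa=1$.

Given $N\succ0$, put $S=(N^{-1}+\kappa I)^{-1/2}$ and $\Gamma=e^{(1+\kappa\operatorname{tr}N)/2}$. Let $\zeta=(\xi,\xi_0)$ be standard normal in $\mathbb R^d\times\mathbb R$, and define

$$\Theta(z)=\frac{(SG(z),-1)}{\sqrt{1+|SG(z)|^2}},\qquad t=\langle\Theta(z),\zeta\rangle,\qquad\Delta g=g(z+S\xi)-g(z).$$

For each $z$, the variable $t$ is standard normal. If $N\succeq\delta P$, then

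$$S^{-2}\preceq\gamma P^{-1},\qquad\gamma=\delta^{-1}+\kappa\|P\|_{\rm op}. \tag{6.4}$$

**Lemma 6.1.** *For every $z$ and every measurable $\chi\ge0$,*

$$\mathbb E[\chi(S\xi)1_{t<0}]\le\Gamma\int\chi(h)\min\{1,e^{U(z)-U(z+h)}\}\,\mathcal N(0,N)(dh). \tag{6.5}$$

*For each $g\in C_c^\infty$ there is a bounded Lipschitz function $\tilde g$ such that, for all $e\in\mathbb R^d$,*

$$\tilde g-g=\sqrt{2\pi}\,\mathbb E[\Delta g\,|t|\,1_{t<0}],\qquad\langle Se,\nabla\tilde g\rangle=\sqrt{2\pi}\,\mathbb E[\Delta g\,\omega_e1_{t<0}]. \tag{6.6}$$

*Here $\omega_e$ is a polynomial in $\zeta$ of degree at most two, which does not depend on $g$, and $\mathbb E\omega_e^2\le3|e|^2$.*

*Proof.* Given $S\xi=h$, the event $t<0$ has probability
$$\Psi(\langle G,h\rangle)\le\min\{1,e^{-\langle G,h\rangle}\}.$$
The density of $\mathcal N(0,S^2)$ with respect to $\mathcal N(0,N)$ is $\det(I+\kappa N)^{1/2}e^{-\kappa|h|^2/2}$, and $\det(I+\kappa N)\le e^{\kappa\operatorname{tr}N}$. Now (6.3) gives (6.5).

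Define
$$\tilde g(z)=\sqrt{2\pi}\,\mathbb E[g(z+S\xi)\,|t|\,1_{t<0}].$$
The weight has mean one, which gives the first identity in (6.6).

For the second, write $(e,0)=\alpha\Theta+e^\perp$ with $e^\perp\perp\Theta$, and let $\Theta'$ be the derivative of $\Theta$ in the direction $Se$. Then $\Theta'\perp\Theta$. Since $S^2\preceq\kappa^{-1}I$, we also have $|\Theta'|\le|S\,DG\,Se|\le|e|$.

In the formula for $\tilde g(z+\varepsilon Se)$, shift the integration variable $\xi$ by $-\varepsilon e$, so that the argument of $g$ no longer depends on $\varepsilon$. Differentiation at zero, justified by dominated convergence, gives $\sqrt{2\pi}\,\mathbb E[g(z+S\xi)\omega_e1_{t<0}]$, where

$$\omega_e=-t\langle e,\xi\rangle+\alpha-\langle\Theta',\zeta\rangle=\alpha(1-t^2)-t\langle e^\perp,\zeta\rangle-\langle\Theta',\zeta\rangle.$$

The last two inner products are independent of $t$. Hence $\mathbb E[\omega_e1_{t<0}]=0$, and we may subtract $g(z)$. The three terms are orthogonal, so
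$$\mathbb E\omega_e^2=2\alpha^2+|e^\perp|^2+|\Theta'|^2\le3|e|^2.$$
In particular, $\nabla\tilde g$ is bounded. ∎

### 6.2 An Asymmetric Covariance Inequality

The Poincaré inequality bounds a covariance using $|\nabla g|$, but our chain controls only the much weaker quantity $|P^{1/2}\nabla g|$. The next lemma shows that this is enough when the other function is Lipschitz.

**Lemma 6.2.** *Assume (B), and let $P$ be admissible. If $f$ is 1-Lipschitz and $g$ is bounded and Lipschitz, then*

$$|\operatorname{Cov}_\mu(f,g)|\le2R\kappa\,\|P^{1/2}\nabla g\|_{L^2(\mu)}.$$

*Proof.* Convolution with a smooth even probability kernel of small support preserves $b$ and $M$. It changes $\Phi$ by a uniformly small amount, and hence changes $R$ by a factor tending to one. We may thus assume that $\Phi_1$ and $\Phi_2$ are smooth with bounded Hessians. All expectations in this proof are under $\mu$.

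Put $\operatorname{div}_\mu v=\operatorname{div}v-\langle\nabla U,v\rangle$. Two integrations by parts give

$$\mathbb E[\operatorname{div}_\mu v\,\operatorname{div}_\mu v']=\mathbb E\operatorname{tr}(Dv\,Dv')+\mathbb E\langle D^2U\,v,v'\rangle \tag{6.7}$$

for smooth compactly supported fields. As $D^2U$ is bounded, the identity extends to fields in $H^1(\mu)$.

The operator $\operatorname{div}_\mu\nabla$ is essentially self-adjoint on $C_c^\infty$ [2, Section 3.2]. Taking $v=v'=\nabla\psi$ in (6.7) therefore shows that every $\psi$ in its domain has $\nabla\psi\in H^1(\mu)$.

Let $\bar f=f-\mu(f)$. By the Poincaré inequality there is such a $\psi$ with $-\operatorname{div}_\mu\nabla\psi=\bar f$. Put $w=\nabla\psi$. Then

$$\mathbb E[\bar f\chi]=\mathbb E\langle w,\nabla\chi\rangle\quad\text{for all }\chi\in H^1(\mu). \tag{6.8}$$

The Poincaré inequality and (6.1) give $\|\bar f\|_2\le\sqrt R\,s$. Taking $\chi=\psi$ then gives $\|w\|_2\le Rs$.

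Set $Q=P^{-1}$, $x=\|Q^{1/2}w\|_2$ and $y=\|Q^{1/2}Dw\|_2$, using the Hilbert–Schmidt norm for matrices. By (6.8) it suffices to prove $x\le2R\kappa$. Apply (6.7) to $w$ and $Qw$. Since $Dw$ is symmetric,

$$x^2+y^2=\mathbb E\langle\nabla f,Qw\rangle-\mathbb E\langle D^2\Phi_2\,w,Qw\rangle-\mathbb E\langle D^2\Phi_1\,w,Qw\rangle.$$

The first term on the right is at most $x$, by (6.1). The second is at most $MRs^2x$ in absolute value, because pointwise $\|w\|\le s|w|$ and $\|Qw\|\le|Q^{1/2}w|$.

For the third, use (6.8) with $\chi=\langle\nabla\Phi_1,Qw\rangle$ to obtain

$$\mathbb E\langle D^2\Phi_1\,w,Qw\rangle=\mathbb E[\bar f\langle\nabla\Phi_1,Qw\rangle]-\mathbb E\langle\nabla\Phi_1,Q\,Dw\,w\rangle.$$

Since $|Q^{1/2}\nabla\Phi_1|\le b$, its absolute value is at most $b\sqrt R\,sx+bRsy$. Combining the three bounds,

$$x\le\sqrt{x^2+y^2}\le1+MRs^2+2Rbs\le1+R\kappa\le2R\kappa.\qquad∎$$

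### 6.3 The Upper Bounds

*Theorem 5.2 under (B), and the upper bound in Theorem 5.4.* Let $P$ be admissible and $N\succeq\delta P$. For $g\in C_c^\infty$, apply Cauchy–Schwarz to (6.6), integrate over $z\sim\mu$, and use (6.5). This gives

$$\|g-\tilde g\|_2^2\le2\pi\Gamma\,\mathcal E(g),\qquad\|S\nabla\tilde g\|_2^2\le12\pi\Gamma\,\mathcal E(g).$$

Split $\operatorname{Cov}_\mu(f,g)$ according to $g=(g-\tilde g)+\tilde g$. For the first part use $\operatorname{Var}_\mu f\le Rs^2$. For the second use Lemma 6.2 and $P\preceq\gamma S^2$, which follows from (6.4). By (4.1),

$$V(\nu)\le4\pi\Gamma\big(\sqrt R\,s+2R\kappa\sqrt{6\gamma}\big)^2.$$

This proves Theorem 5.2 under (B).

If $\operatorname{tr}P=\Lambda$ and $N=P/(\kappa\Lambda)$, then $\Gamma=\exp(1)$ and $\gamma\le2\kappa\Lambda$. Since $s^2\le\Lambda$,
$$V(\nu)\le4\pi\exp(1)(1+4\sqrt3)^2R^2\kappa^3\Lambda\le2200R^2\kappa^3\Lambda.\qquad∎$$

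*Theorem 5.2 under (A).* Here we smooth with respect to the prior and restore the likelihood afterwards. Apply Lemma 6.1 with $U=\frac12|z|^2$ and $\kappa=1$. Expectations are over independent $z\sim\mu_0$ and $\zeta$, and $c$ denotes constants depending only on $K,p,\delta,T$.

Both $z$ and $z+S\xi$ are centred Gaussian vectors with covariance at most $2I$. Any such vector $Y$ satisfies
$$\mathbb E\exp\big(\|Y\|^2/(8\operatorname{tr}P)\big)\le\sqrt2.$$
As $p<2$, every fixed moment of $\exp(\|Y\|^p)$ is bounded independently of $d$. In particular, $Z=\mathbb Ee^{-\Phi(z)}$ lies in $[1/c,1]$.

For 1-Lipschitz $f$, put $F=(f-\mu(f))e^{-\Phi}/Z$. Condition (A) and these moment bounds give
$$\|F\|_4+\|P^{-1/2}\nabla F\|_4\le c.$$
Let $w=\mathcal J\nabla F$. Since $\mathcal J$ contracts $L^4$, (6.4) gives $\|S^{-1}w\|_4\le c$.

The function $F$ has mean zero under $\mu_0$, so (6.2) and (6.6) yield

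$$\operatorname{Cov}_\mu(f,g)=\mathbb E[F(g-\tilde g)]+\mathbb E\langle w,\nabla\tilde g\rangle=\sqrt{2\pi}\,\mathbb E[\Delta g\,1_{t<0}\,\Omega],$$

where $\Omega=\omega_{S^{-1}w}-F|t|$. The $L^4$ norm of a Gaussian polynomial of degree two is at most three times its $L^2$ norm. Applying this conditionally on $z$ shows that $\|\Omega\|_4\le c$.

Let $m=\min\{e^{-\Phi(z)},e^{-\Phi(z+S\xi)}\}$. By Cauchy–Schwarz,

$$\operatorname{Cov}_\mu(f,g)^2\le2\pi\,\mathbb E[(\Delta g)^2m\,1_{t<0}]\;\mathbb E[\Omega^2/m].$$

The last expectation is at most $\|\Omega\|_4^2\|1/m\|_2\le c$.

If $\varrho$ is the prior density ratio for a move from $z$ to $z+h$, then

$$\min\{e^{-\Phi(z)},e^{-\Phi(z+h)}\}\min\{1,\varrho\}\le\min\{e^{-\Phi(z)},e^{-\Phi(z+h)}\varrho\}=e^{-\Phi(z)}a(z,z+h).$$

Thus (6.5) bounds the other expectation by $2\Gamma Z\,\mathcal E(g)$. Hence $\tau(f)\le c$. ∎

### 6.4 The Lower Bounds

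*Completion of Theorem 5.4.* In part 1 we may assume $V(\nu)<\infty$, and choose coordinates in which $\mu$ has mean zero and covariance $I$. Let $q$ be its density. The mean acceptance probability of an increment $h$ is
$$\bar a(h)=\int\min\{q(z),q(z+h)\}\,dz.$$
Put $e=h/|h|$. Bound the minimum by $q(z)$ where $\langle z,e\rangle\le-|h|/2$, and by $q(z+h)$ elsewhere. This gives

$$\bar a(h)\le\mu\big(|\langle z,e\rangle|\ge|h|/2\big)\le4/|h|^2. \tag{6.9}$$

Let $\Xi=\int hh^{\mathsf T}\bar a(h)\,\nu(dh)$. The function $g=\langle v,\cdot\rangle$ has $\mathcal E(g)=\frac12\langle v,\Xi v\rangle$. Choose a linear $f$ of dual norm one with $f(v)=\|v\|$, so that $\operatorname{Cov}_\mu(f,g)=\|v\|$. Then (4.1) gives
$$\|v\|^2\le\tfrac14V(\nu)\langle v,\Xi v\rangle.$$
Thus $\frac14V(\nu)\Xi$ is admissible, and

$$\Lambda(\Sigma)\le\frac{V(\nu)}4\int|h|^2\bar a(h)\,\nu(dh). \tag{6.10}$$

Together with (6.9), this proves part 1.

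For the lower bound in part 2, return to the coordinates with $\mathcal C=I$. It suffices to show that $\Sigma\succeq I/(2\kappa)$. Fix a unit vector $e$ and put $\iota=\mathbb E_\mu(\partial_eU)^2$. This is finite, since $\nabla U$ grows at most linearly and the Poincaré inequality gives second moments.

Integration by parts yields

$$\iota=\mathbb E_\mu[1+\partial_e^2\Phi_2]+\mathbb E_\mu[\partial_eU\,\partial_e\Phi_1]\le1+Ms^2+bs\sqrt\iota,$$

so $\iota\le2\kappa$. It also yields $\operatorname{Cov}_\mu(\langle e,z\rangle,\partial_eU)=1$. Therefore $\operatorname{Var}_\mu\langle e,z\rangle\ge1/\iota\ge1/(2\kappa)$. ∎

### 6.5 Passage to Function Space

*Proof of Theorem 5.3.* In both cases $\Phi$ is continuous and $\Phi(u)\ge-c(1+\|u\|)$. By Fernique's theorem, Lipschitz functions belong to $L^2(\mu)$. Write $u_i=\langle u,\phi_i\rangle$.

Suppose that (5.1) holds. Then $h$ lies in the Cameron–Martin space almost surely, and

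$$a(u,u+h)=\min\Big\{1,\exp\Big(\Phi(u)-\Phi(u+h)-\sum_i\lambda_i^{-2}\big(u_ih_i+\tfrac12h_i^2\big)\Big)\Big\},$$

where the series converges almost surely.

Restrict the problem to the first $d$ modes. Each restriction satisfies (A) or (B), with constants independent of $d$. Theorem 5.2 therefore gives
$$2\operatorname{Cov}(f,g)^2\le c\,\mathcal E(g)$$
for each restriction and all 1-Lipschitz $f$, with $c$ independent of $d$.

Take $g$ bounded, continuous and depending on finitely many modes. Express all the integrals, including the normalizing constants, as integrals against $\mu_0\otimes\nu$. The integrands converge almost surely as $d\to\infty$, and are dominated by $c'e^{c'\|u\|}$. So the inequality passes to the limit. Such $g$ are dense in $L^2(\mu)$, and hence $V(\nu)\le c$.

If $\mathcal E(g)=0$, then $g$ is uncorrelated with every Lipschitz function and so is constant. The chain is therefore ergodic. The Kipnis–Varadhan theorem [14] gives a central limit theorem for a stationary ergodic reversible chain whenever the asymptotic variance is finite, and so applies.

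For the converse, suppose first that $\sum k_i/\lambda_i^2=\infty$. Then $h$ almost surely lies outside the Cameron–Martin space, and $\mu$ is singular to its translate by $h$. The laws of $(u,u+h)$ and $(u+h,u)$ give the same distribution to the difference of their components, and their conditional laws given that difference are singular. The two laws are therefore singular. All proposals are rejected, and $V(\nu)=\infty$.

Next, since $\mu\ll\mu_0$, there is $\varepsilon>0$ such that $\mu_0(E)\le\varepsilon$ implies $\mu(E)\le\frac12$. The event that $u_i$ lies in a given interval of length $\varepsilon\lambda_i$ has prior probability at most $\varepsilon$. Hence $\operatorname{Var}_\mu u_i\ge\varepsilon^2\lambda_i^2/8$. Also $\mathcal E(u_i)\le k_i/2$.

Taking $f=g=u_i$ in (4.1) gives
$$V(\nu)\ge\frac{\varepsilon^4\lambda_i^4}{16k_i},$$
so the second condition in (5.1) is necessary. Finally, under (5.1) we have $\mathcal E(u_i)/\operatorname{Var}_\mu u_i\to0$, so the spectral gap is zero. ∎

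*Proof of Corollary 5.5.* In part 1, $s$ is bounded by the norm of the inclusion, so $\kappa$ and $R$ are bounded in $d$. Theorem 5.4 gives $V_d^*\asymp\Lambda_d$. By (3.2) and the density of $\bigcup H_d$, the numbers $\Lambda_d$ increase to the squared 2-summing norm of $H\to B$.

In part 2, Theorem 5.4 gives $\Lambda\le V^*\le2200\Lambda$. If $\sum x_jx_j^{\mathsf T}\preceq\mathcal C$, then $u$ has the law of $\sum\xi_jx_j$ plus an independent centred Gaussian vector. By Jensen's inequality, $\mathbb E\|\sum\xi_jx_j\|^2\le\mathbb E\|u\|^2$. Cotype 2 and (3.2) then give $\Lambda\le c\,\mathbb E\|u\|^2$.

Conversely, the law of $\sum\xi_jx_j$ on the span of the $x_j$ has $\Lambda\ge\sum\|x_j\|^2$. A bound on the ratio therefore implies cotype 2. ∎

### 6.6 Proof of Theorem 5.6

*Lower bound.* For a standard Gaussian target, $\bar a(h)=2\Psi(|h|/2)$. Thus (6.10) gives $V(\nu)\ge4\Lambda/c_*$.

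It also shows that $V(\nu)/\Lambda\to4/c_*$ forces
$$\int2|h|^2\Psi(|h|/2)\,\nu(dh)\to c_*.$$
As a function of $|h|$, the integrand has a unique maximizer and vanishes at infinity. Hence $|h|\to r_*$ in probability, and the acceptance rate tends to $a_*$.

*Choice of proposal.* Write $r=r_*$ and $\varepsilon=s/\sqrt\Lambda\to0$. Let $P_0$ be admissible with trace $\Lambda$, and truncate its eigenvalues by setting
$$P=(1+\varepsilon)\min\{P_0,s^2/\varepsilon\}.$$
This matrix is admissible. Indeed, split $z=z_1+z_2$, where $z_1$ is the component in the truncated eigenspaces. Then

$$\|z\|^2\le(1+\varepsilon^{-1})s^2|z_1|^2+(1+\varepsilon)\langle z_2,P_0z_2\rangle=\langle z,Pz\rangle.$$

It follows that $\operatorname{tr}P\sim\Lambda$ and $\|P\|_{\rm op}=o(\Lambda)$. Take increments $N^{1/2}\xi$ with $N=r^2P/\operatorname{tr}P$. Then $\operatorname{tr}N=r^2$ and $\|N\|_{\rm op}\to0$.

*Smoothing.* Put

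$$G=N^{1/2}z,\qquad\rho=\langle G,\xi\rangle+\tfrac12\langle\xi,N\xi\rangle,\qquad a=\min\{1,e^{-\rho}\},\qquad\alpha(z)=\mathbb E_\xi a.$$

Symmetry in $\xi$ and Jensen's inequality give $\alpha\ge\frac12e^{-r^2/2}$.

For $g\in C_c^\infty$, define
$$\hat g(z)=\alpha^{-1}\mathbb E_\xi[a\,g(z+N^{1/2}\xi)].$$
Then $\|g-\hat g\|_2^2\le4e^{r^2/2}\mathcal E(g)$. Differentiating with the proposed point held fixed gives

$$\langle N^{1/2}e,\nabla\hat g\rangle=\alpha^{-1}\mathbb E_\xi\big[a\,\big(g(z+N^{1/2}\xi)-\hat g(z)\big)\langle e,\xi+G1_{\rho>0}\rangle\big].$$

Let $f$ be 1-Lipschitz, and put $v=P^{-1/2}\nabla f$ and $W=\mathcal Jv$. Then $|v|\le1$, $|W|\le1$ and $\operatorname{Var}f\le s^2$. Apply (6.2) to $f$ and $\hat g$, and then Cauchy–Schwarz. Since $\hat g(z)$ is the weighted mean, replacing it by $g(z)$ can only increase the weighted second moment. We obtain

$$|\operatorname{Cov}(f,g)|\le\Big(2e^{r^2/4}s+\frac{\sqrt{2\,\mathcal I\operatorname{tr}P}}r\Big)\sqrt{\mathcal E(g)}, \tag{6.11}$$

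where
$$\mathcal I=\mathbb E\big[\alpha^{-2}a\,\langle W,\xi+G1_{\rho>0}\rangle^2\big].$$
It remains to show that $\mathcal I\le1/a_*+o(1)$, uniformly in $f$.

*The limit of $\mathcal I$.* Put $\theta=G/|G|$, $t=\langle\theta,\xi\rangle$, $\rho_0=rt+r^2/2$ and $a_0=\min\{1,e^{-\rho_0}\}$. Both $|G|^2$ and $\langle\xi,N\xi\rangle$ have mean $r^2$ and variance $2\operatorname{tr}N^2\to0$. Moreover, $\rho_0$ has a fixed continuous law and $\mathbb E_\xi a_0=a_*$. Hence

$$G-r\theta,\qquad a-a_0,\qquad1_{\rho>0}-1_{\rho_0>0},\qquad\alpha-a_*$$

all tend to zero in probability. None of them depends on $f$.

The moments of $\langle W,\xi\rangle$, $|G|$ and $\alpha^{-1}$ are uniformly bounded. By Hölder's inequality, making these four replacements changes $\mathcal I$ by $o(1)$, uniformly in $f$.

Since $a_0\varphi(t)=\min\{\varphi(t),\varphi(t+r)\}$, equation (5.2) gives

$$\mathbb E\big[a_0(t+r1_{\rho_0>0})^2\big]=2\int_{r/2}^\infty x^2\varphi(x)\,dx=r\varphi(r/2)+2\Psi(r/2)=3a_*.$$

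Given $z$, the component of $\xi$ orthogonal to $\theta$ is independent of $t$. Therefore

$$a_*\mathcal I=\mathbb E|W|^2+2\,\mathbb E\langle W,\theta\rangle^2+o(1). \tag{6.12}$$

*The radial term.* Let $\bar v=\mathbb Ev=\mathbb EW$. We have $\mathbb E\langle\bar v,G\rangle^2\le\|N\|_{\rm op}$, and $G-r\theta\to0$ in $L^2$. So $\mathbb E\langle\bar v,\theta\rangle^2\to0$ uniformly in $f$.

On functions of mean zero, $\mathcal J$ has $L^2$ norm $\frac12$. Consequently (6.12) gives

$$a_*\mathcal I\le|\bar v|^2+3\|W-\bar v\|_2^2+o(1)\le|\bar v|^2+\tfrac34\|v-\bar v\|_2^2+o(1)\le1+o(1).$$

Substituting in (6.11), and using $s=o(\sqrt\Lambda)$, we conclude that $V(\nu)\le(4/c_*+o(1))\Lambda$. ∎

## 7. Conclusions

Our results can be summarized as follows.

- On a Hilbert space, under Assumptions 5.1, ordinary random walk Metropolis with proposal covariance $\delta\mathcal C^2$ estimates Lipschitz observables with mesh-independent error. Under (B), and suitably scaled, it is optimal among all random walks up to a mesh-independent factor.
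- This robustness holds without a spectral gap. Matching the proposal covariance to the target spends equal effort on all modes, although most of them contribute little to a Lipschitz observable.
- For a general norm and a Lipschitz potential, a robust random walk exists exactly when the Cameron–Martin embedding is 2-summing. Brownian bridge in the supremum norm fails this condition, and the optimal variance grows like $\log^2d$.
- For Gaussian targets of large effective dimension, the optimal worst-case variance is asymptotic to $4\Lambda/c_*$. The 0.234 rule is necessary for attaining it, whatever the law of the increments.

The pCN method retains an important advantage, since its spectral gap, where it exists, controls every square-integrable observable. Whether the $\mathcal C^2$ walk is robust for wider classes of potentials with quadratic or faster growth remains open.
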